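# The Sequential Cost of Sampling from Binary Spaces via Bridging

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical bridging samples a distribution on $n$ variables by passing through partial assignments, each weighted by the total probability of its completions. We determine, up to logarithmic factors, how many sequential stages a generic method built on these weights needs. Even when the variables are binary, the weights are exact, and polynomially many can be read in each stage, some targets require $\Omega(\sqrt n/\log^{9/2}n)$ stages. This matches the known $O(\sqrt n\log^3 n)$ algorithm and improves the previous lower bound of roughly $n^{1/3}$. The same exponent holds for samplers that can approximate partition functions under arbitrary single-variable preferences. We apply the result to the mixing time of bridged Markov chains and to parallel generation from masked models.

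## 1 Introduction

Drawing a configuration of many interdependent discrete variables is a basic step in probabilistic inference, approximate counting and generative modeling. Local updates often fail at this task, because the likely configurations can be far apart. Lin and Fisher (2012) proposed to connect them through a hierarchy of *bridges*. Each bridge is a partial assignment, weighted by the total probability of its completions. Their chain is ergodic whatever the structure of the space. This raises a basic question: if all the weights were available, how quickly could a method of this generality produce a sample?

The weights have been used in three main ways. (1) *Sequential assignment* fills one slot at a time and takes $n$ stages (Jerrum et al., 1986). (2) *Backtracking* also erases assignments. It tolerates inaccurate weights, at a cost quadratic in $n$ (Sinclair and Jerrum, 1989; Jeon et al., 2026). (3) *Speculation* guesses many slots at once and checks the guesses in parallel. In this way, Anari, Gao and Rubinstein (2024) reduced the number of stages to $\tilde O(n^{2/3})$, and Anari et al. (2025) reduced it to $\tilde O(\sqrt n)$. The first of these two papers also proved a lower bound of $\tilde\Omega(n^{1/3})$, which leaves the optimal exponent between $1/3$ and $1/2$.

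We show that the exponent is $1/2$, already for binary variables and exact weights. A typical sample from our hard target encodes a clique of about $\sqrt n$ vertices in a hidden random graph. The vertex masses are spread evenly over many orders of magnitude. As a result, a query cannot single out many new vertices together, and the clique has to be discovered a few vertices at a time. Exact answers pose a second difficulty, since their low-order digits could reveal the graph. We hide these digits by perturbing the target itself, using a representation theorem for linear combinations of bridges.

The lower bound of Anari, Gao and Rubinstein uses linear codes on a hidden partition of the variables, in the spirit of Karp et al. (1988). Our partition is public, and the hidden constraints are nonlinear. Golowich et al. (2026) proved a nearly quadratic lower bound for a different resource, the total number of queries to inaccurate prefix weights. Anari et al. (2023) showed that partition functions with arbitrary preferences give polylogarithmic-depth sampling for special classes of targets; Theorem 3 rules this out for general targets when those values are approximate. We borrow four ideas. Separating a dense core from its extensions is standard in random graph theory (Spencer, 1990). Our lower-tail estimate is the argument of Janson (1990). Our stability condition is modeled on differential privacy (Dwork et al., 2006). Eliminating a constant fraction of subcubes with one coordinate appears in Chen and Moitra (2019).

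## 2 Theory

Section 2.1 describes the access given to a sampler, and section 2.2 states the bounds. Logarithms are to base 2. The proofs of the new theorems and lemmas are in the appendix.

### 2.1 Bridge Weights and Rounds

The target is a distribution $\mu$ on $\{-1,1\}^n$. A *bridge* is a vector $y\in\{-1,0,1\}^n$, where $0$ marks an empty slot. Let $\mathbf 1_y$ be the indicator of its completions. For a measure $w$, write $w(f)=\sum_x w(x)f(x)$ and $w(y)=w(\mathbf 1_y)$. The *weight* of $y$ is $\mu(y)$. Access to these weights is also called a counting oracle.

A *$(T,Q)$-sampler* is a randomized procedure that works in $T$ rounds. In each round it chooses a set of bridges from the earlier answers, and receives their exact weights. It makes at most $Q$ queries in total, and then outputs a point of $\{-1,1\}^n$. Its computation is unrestricted.

A *preference query* is a vector $y\in[-1,1]^n$. Its value is
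$$\sum_x\mu(x)\prod_i(1+y_ix_i).$$
Up to a known factor, this is the partition function of $\mu$ under arbitrary nonnegative single-variable preferences. Bridges are a special case. An oracle is *$\varepsilon$-accurate* if it answers every preference query within a factor $e^{\pm\varepsilon}$.

### 2.2 Round Complexity

The upper bound is due to Anari et al. (2025, Theorem 1).

**Theorem 1.** *Given the bridge weights of any $\mu$ on $\{-1,1\}^n$, one can sample from $\mu$ with $O(\sqrt n\log^3n)$ rounds and $O(n\log n)$ queries in expectation.*

Our main result is the converse.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\delta>0$, $n\ge n_0(\delta)$, $Q\ge2$, and*
$$1\le T\le \frac{c\sqrt n}{\log^{3/2}n\,\log^3Q}.$$
*For every $(T,Q)$-sampler there is a strictly positive $\mu$ on $\{-1,1\}^n$ on which the output has total variation distance at least $1-\delta$ from $\mu$.*

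With polynomially many queries and constant error, the optimal number of rounds is therefore $\tilde\Theta(\sqrt n)$. Even $2^{n^{o(1)}}$ queries do not lower the exponent. Preference queries do not lower it either, if they carry a small error.

**Theorem 3.** *Let $0<\varepsilon<1$. For samplers making preference queries, the conclusion of Theorem 2 holds, with a suitable $\varepsilon$-accurate oracle, whenever*
$$1\le T\le \frac{c\sqrt n}{\log^{3/2}(nQ/\varepsilon)}.$$

## 3 Construction

We build a random target whose samples reveal a large clique. We then show that a sampler finds such a clique only slowly.

### 3.1 Construction of Targets

Fix an integer $\Lambda\ge\log n$, and set
$$L=40\Lambda,\quad \rho=2^{-L},\quad m=\Big\lfloor\sqrt{n/(2^{16}L)}\Big\rfloor,\quad K=2^{11}mL,\quad b=30K.$$
We assume $m\ge\Lambda$. All $o(1)$ terms refer to $n\to\infty$ and are uniform in the other parameters.

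Since $mb\le n$, we can choose $m$ disjoint blocks of $b$ coordinates. Give each block $2^k$ *vertices of rank $k$*, for every integer $K\le k<2K$. Each vertex $v$ has an independent uniform sign vector $\xi_v$ on its block. Its *activity* at $y\in[-1,1]^n$ is
$$a_v(y)=\frac1{K2^{\operatorname{rank}(v)}}\prod_{i\in\operatorname{block}(v)}\Big(1+\frac{\xi_{v,i}y_i}{2}\Big).$$

Form a graph $\Gamma$ by joining each pair of vertices from different blocks independently with probability $\rho$. A *transversal* is a set with at most one vertex per block. There are at most $4^{Km}\le2^n$ transversals. For a transversal $S$, put $a^S=\prod_{v\in S}a_v(y)$, and define
$$\omega_y(S)=a^S\,2^{L\binom{|S|}2},\qquad F(y)=\sum_{S\text{ a clique of }\Gamma}\omega_y(S).\tag{1}$$
The empty set counts as a clique. Let $P_y$ be the distribution of a clique $S$ drawn with probability $\omega_y(S)/F(y)$. The *load* of $v$ at $y$ is $P_y(v\in S)$.

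The unnormalized target is $w(x)=2^{-n}F(x)$. As $F$ is multilinear, a bridge with $t$ assigned slots has $w(y)=2^{-t}F(y)$. Likewise, a preference query to the normalized target has value $F(y)/F(0)$.

Let $\mathcal Y$ be the set of points of $[-1,1]^n$ whose coordinates are multiples of $2^{-n}$, so that $|\mathcal Y|\le2^{2n^2}$. We say that $y$ *names* $v$ if $a_v(y)\ge n^{-4}$.

**Lemma 1.** *With probability $1-o(1)$ over $\xi$, every $y\in\mathcal Y$ satisfies the following. (a) It names at most $n^5$ vertices. (b) For every $\alpha>0$, the unnamed vertices with activity in $[\alpha,2\alpha)$ have total activity at most $1/(40L)$.*

**Lemma 2.** *With probability $1-o(1)$ over $\xi$ and $\Gamma$, all but an $o(1)$ fraction of the mass of $w$ lies on points that name every vertex of some clique of size at least $m/4$.*

**Discussion.** (1) Lemma 1 says that no query can concentrate the unnamed activity on one scale. This requires about $mL$ ranks. (2) Lemma 2 requires each block to be long enough to identify a vertex of any rank. Together they force $n\approx m^2L$, which is the source of the square root.

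From now on, except in Lemma 2, $\xi$ is fixed and satisfies Lemma 1.

### 3.2 Cores and Light Extensions

Fix $y$ and drop it from the notation. The function $\tau(C)=\omega(C)2^{L|C|}$ satisfies
$$\tau(C)\tau(D)\le\tau(C\cup D)\tau(C\cap D)\tag{2}$$
whenever $C\cup D$ is a transversal. Its maximizers among the subsets of a transversal $S$ are therefore closed under intersection. The smallest one is the *core* of $S$.

A transversal $A$ is *$r$-light* if $\omega(A')2^{L(r+1)|A'|}\le1$ for all $A'\subseteq A$. Its vertices have activity at most $2^{-L}$, so they are unnamed. For a transversal $C$, let $\mathcal L(C)$ be the family of $|C|$-light sets that avoid the blocks of $C$. Define
$$B(C)=\sum_{A\in\mathcal L(C)}a^A,\qquad\tilde\omega(C)=\omega(C)B(C).$$
These quantities do not depend on $\Gamma$.

**Lemma 3.** *With probability $1-o(1)$, the graph $\Gamma$ is regular, in the sense that for all $y\in\mathcal Y$, cliques $C$ and vertices $v$:*

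*(a) $F(y)\ge\tilde\omega(C)/2$;*

*(b) $P_y(\operatorname{core}(S)=C)\le2\tilde\omega(C)/F(y)$;*

*(c) $P_y(v\in S\setminus\operatorname{core}(S))\le2^{-L/2}$.*

Thus light extensions average out, and a vertex can have noticeable load only through cores. The next lemma shows that few of the exponentially many subsets of a clique matter.

**Lemma 4.** *For every $y\in\mathcal Y$ and transversal $X$,*
$$\sum_{R\subseteq X}\sqrt{\tilde\omega(R)}\le n\max_{R\subseteq X}\sqrt{\tilde\omega(R)}.$$

### 3.3 Dynamic Discovery

An *experiment* runs for $T+1\le n$ rounds. Its history $h_t$ contains everything observed through round $t$, and $h_0$ is empty. Round $t$ has a set $G_t\subseteq\mathcal Y$ of *probes*, determined by $h_{t-1}$. There are at most $2^\Lambda$ probes in total.

An edge set $E\subseteq\Gamma$ is *quiet at round $t$* if every probe $y$ of an earlier round satisfies
$$P_y(S\text{ contains an edge of }E)\le2^{-\Lambda}.$$
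The experiment is *stable* if there is an event $\mathcal E$ of probability $1-o(1)$ such that
$$\Pr(\mathcal E,\ h_{t-1}\in H\mid\Gamma)\le2\Pr(h_{t-1}\in H\mid\Gamma\setminus E)\tag{3}$$
for all $t$, $\Gamma$, $E\subseteq\Gamma$, and all sets $H$ of histories on which $E$ is quiet at round $t$. In words, the answers give little evidence for edges that have carried little load.

**Theorem 4.** *In a stable experiment, with probability $1-o(1)$, every clique consisting of vertices named by probes has size at most $8\Lambda(T+1)$.*

Adding a little noise to each answer makes an experiment stable, and this leads to Theorem 3.

### 3.4 Exact Weights

Exact answers obey linear identities, so we cannot perturb them independently. The noise must be placed in the target, and it must survive every linear combination of the queries.

Call a nonnegative measure $u$ *smooth* if $u(x)\le3u(x')$ whenever $x$ and $x'$ differ in one coordinate. Emptying one slot of a bridge then multiplies its measure by at most 4. Each function $x\mapsto\omega_x(S)$ is smooth, and hence so is $w$.

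For a bridge $s$, let $f^s(x)$ be the value of $f$ after the assigned slots of $s$ have been written over $x$. Let $\mathcal S_J$ be the set of bridges with at most $J$ assigned slots, and put
$$\|f\|_{u,J}=\max_{s\in\mathcal S_J}|u(f^s)|.$$

**Lemma 5.** *For each set $Y$ of at most $(3/2)^J$ bridges there is a set $G(Y)$ of at most $(2n)^J$ bridges, depending only on $Y$, with the following property. For every smooth $u$, every $f\in\operatorname{span}\{\mathbf 1_y:y\in Y\}$ can be written as*
$$f=\sum_{g\in G(Y)}c_g\mathbf 1_g,\qquad\sum_g|c_g|\,u(g)\le(2n)^{J(J+2)}\|f\|_{u,J}.$$

The original coefficients of $f$ may be huge and cancel almost completely. The lemma bounds the cancellation after passing to a somewhat larger family of bridges.

Set $J=\lceil\log_{3/2}(Q+1)\rceil$, $M=|\mathcal S_J|\le(3n)^J$ and $\gamma=1/(2\cdot4^JM^2)$. With independent standard Gaussians $\zeta_s$, define
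$$\hat w(f)=w(f)+\gamma\sum_{s\in\mathcal S_J}\zeta_s\,w(f^s).\tag{4}$$
The event $\mathcal E=\{\|\zeta\|_2\le M\}$ has probability at least $1-1/M$. Smoothness gives $w((\mathbf 1_x)^s)\le4^Jw(x)$. On $\mathcal E$ we therefore have $w/2\le\hat w\le3w/2$ pointwise.

**Lemma 6.** *Let $\Lambda=\lceil C_0J^2\log n\rceil$ for a large absolute constant $C_0$. Consider a deterministic procedure that makes at most $Q+1$ bridge queries in $T<n$ rounds, receives the exact values $\hat w(y)$, and outputs a point $x$. Let $Y_t$ be its set of queries through round $t$. Then the probes $G_t=G(Y_t)$ and $G_{T+1}=\{x\}$ define a stable experiment.*

## 4 Applications

### 4.1 Mixing Time of Bridged Chains

Consider a rule that assigns to each strictly positive $\mu$ a Markov chain on an enlarged state space, with a starting state independent of $\mu$. Each transition uses the current state and fresh randomness to select at most $n^d$ bridges, reads their weights, and then moves. Suppose that the stationary law gives mass at least $\alpha$ to the target states, and is proportional to $\mu$ on them. The hierarchical chain of Lin and Fisher with exact weights has this form. So do chains with long jumps, interacting copies, or stored bridges.

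**Corollary 1.** *For fixed $d$ and $\alpha>0$, every such rule has a target with $t_{mix}(\alpha/2)=\Omega(\sqrt n/\log^{9/2}n)$.*

To see this, run the chain for $T\ge t_{mix}(\alpha/2)$ steps. Output its state if it is a target state, and a fixed point otherwise. This is a $(T,Tn^d)$-sampler with error at most $1-\alpha/2$, and Theorem 2 applies with $\delta=\alpha/4$.

### 4.2 Parallel Generation from Masked Models

An ideal masked model takes a partial assignment and returns the exact conditional marginal of every empty slot. One call can be simulated by $n+1$ simultaneous bridge queries.

**Corollary 2.** *A procedure that samples every binary target within total variation distance $1/2$, using polynomially many calls to an ideal masked model, needs $\Omega(\sqrt n/\log^{9/2}n)$ sequential batches of calls.*

This covers adaptive unmasking orders, remasking and speculative verification.

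## 5 Conclusion

Generic sampling from exact bridge weights takes $\tilde\Theta(\sqrt n)$ rounds, already for binary variables. Approximate partition functions under arbitrary preferences do not improve the exponent. These are oracle bounds, and they do not exclude faster algorithms that inspect an explicit description of the target. We have not determined the logarithmic factors, nor the complexity with exact answers to all preference queries.

## Appendix

### A. Activities

**Proof of Lemma 1.** Fix $y$ and a block. Let $\phi=\prod_i(1+\xi_iy_i/2)$ for a uniform sign vector on the block, so that $\mathbb E\phi=1$. The number of vertices in the block with activity at least $\alpha$ is a sum of independent indicators. Its mean is
$$\mathbb E\sum_k2^k\,\mathbf 1[2^k\le\phi/(K\alpha)]\le\frac2{K\alpha}.$$
By the Chernoff bound, such a sum reaches $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean.

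All activities lie in $[2^{-2n},2^n]$. Take $t=\max\{n^3,12/(K\alpha)\}$, and apply a union bound over $y$, the blocks, and the powers of two $\alpha$ in that interval. Rounding a general $\alpha$ down to a power of two shows that, with probability $1-o(1)$, the count is always at most
$$\max\{n^3,\ 24/(K\alpha)\}.$$
Taking $\alpha=n^{-4}$ gives (a). In (b) we may assume $\alpha<n^{-4}$. Each block then contributes at most $\max\{2/n,48/K\}=48/K$, and $48m/K\le1/(40L)$. ∎

We record two consequences. First, the unnamed vertices occupy at most $2n$ dyadic ranges, so their total activity is at most $n/4$.

Second, fix an integer $r\ge0$ and put $z_v=a_v2^{Lr}$. For a set $U$ of $k\ge1$ vertices, define
$$\pi_r(U)=\prod_{v\in U}a_v\min\{1,z_v^{-1/2}\}\,\mathbf 1[v\text{ unnamed},\ z_v\ge2^{-2Lk}].$$
By (b), the sum of a single factor over all $v$ is at most
$$\frac{2Lk+\sum_{i\ge0}2^{-i/2}}{40L}\le\frac k{16}.$$
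Hence
$$\sum_{|U|=k}\pi_r(U)\le\frac{(k/16)^k}{k!}\le4^{-k}.\tag{5}$$

### B. Cores

For disjoint $A$ and $C$ whose union is a transversal, let $E(A,C)$ be the set of pairs in $A\cup C$ that meet $A$. Then
$$\omega(A\cup C)=\omega(C)\,a^A\rho^{-|E(A,C)|}.$$

**Proof of Lemma 3.** Fix $y$ and a transversal $C$, and write $B=B(C)$. For $A\in\mathcal L(C)$, let $I_A$ be the event $E(A,C)\subseteq\Gamma$. Put
$$Z=Z(C)=\sum_{A\in\mathcal L(C)}a^A\rho^{-|E(A,C)|}\,\mathbf 1[I_A].$$
Let $Z_v$ be the part of this sum with $v\in A$. Then $\mathbb EZ=B$ and $\mathbb EZ_v\le\rho B$.

The family $\mathcal L(C)$ is closed under taking subsets, and each member $U$ has $a^U\rho^{-|E(U,C)|}\le\rho^{|U|}$. For any vertex set $W$ with $|W|\le n^4$, splitting $A$ into $A\cap W$ and $A\setminus W$ gives
$$\sum_{A\in\mathcal L(C):\,A\cap W\ne\emptyset}a^A\rho^{-|E(A\cap W,C)|}\le\big((1+\rho)^{|W|}-1\big)B\le2|W|\rho B.\tag{6}$$

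*Upper tails.* Let $Z'$ be $Z$ or $Z_v$, and let $p=n^3$. Expand $\mathbb E(Z')^p$ as a sum over $A_1,\dots,A_p$. If $W=A_1\cup\dots\cup A_{i-1}$, then the pairs required by $A_i$ that were already required lie in $E(A_i\cap W,C)$. Summing successively over $A_p,\dots,A_1$ and using (6),
$$\mathbb E(Z')^p\le(\mathbb EZ'+2n^4\rho B)^p.$$
By Markov's inequality, each of the bounds $Z\le2B$ and $Z_v\le5n^4\rho B$ fails with probability at most $(2/3)^p$.

*Lower tail.* Let $\varphi(s)=\mathbb Ee^{-sZ}$ for $s\ge0$. Let $Z^A$ be the part of $Z$ from sets that meet $A$. By (6), $\mathbb E[Z^A\mid I_A]\le\beta:=2m\rho B$. The remainder $Z-Z^A$ is independent of $I_A$. Decreasing functions of independent variables are positively correlated (Harris, 1960), so
$$\mathbb E[e^{-sZ}\mid I_A]\ge\mathbb E[e^{-sZ^A}\mid I_A]\ \mathbb Ee^{-s(Z-Z^A)}\ge(1-s\beta)\varphi(s).$$
Multiplying by $a^A$ and summing gives $-\varphi'(s)\ge B(1-s\beta)\varphi(s)$. Integrate up to $s=1/(2\beta)$ to obtain
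$$\Pr(Z\le B/2)\le e^{sB/2}\varphi(s)\le e^{-B/(8\beta)}=e^{-2^L/(16m)}.$$

There are at most $2^{2n^2+2n}$ triples $(y,C,v)$. With probability $1-o(1)$, all of them satisfy
$$B/2\le Z\le2B,\qquad Z_v\le2^{-L/2}Z.$$

If $C$ is a clique, then $\omega(C)Z(C)$ is the total weight of the cliques $C\cup A$ with $A\in\mathcal L(C)$. This proves (a). If $C$ is the core of $S$, maximality gives $S\setminus C\in\mathcal L(C)$. This proves (b).

Conversely, suppose that $C$ is the core of some set, and let $A\in\mathcal L(C)$. For $D\subseteq C\cup A$, lightness gives $\tau(C\cup D)\le\tau(C)$. By (2),
$$\tau(D)\le\tau(C\cap D)\le\tau(C),$$
and the last inequality is strict unless $D\supseteq C$. So $C\cup A$ has core $C$. Conditionally on the core being $C$, the probability of $v\in S\setminus C$ is therefore $Z_v/Z$. This proves (c). ∎

**Proof of Lemma 2.** At $y=0$, every activity is at most $2^{-K}$, so every transversal is $0$-light. Each block has total activity 1, so $B(\emptyset)=2^m$. By Lemmas 1 and 3, with probability $1-o(1)$ the total mass of $w$ is $F(0)\ge2^{m-1}$.

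Give a pair $(x,S)$ mass $2^{-n}\omega_x(S)$ when $S$ is a clique. Call the pair bad if $|S|<m/4$, or if $x$ agrees with $\xi_v$ in fewer than $0.7b$ places for some $v\in S$.

Averaged over $\xi$ and $\Gamma$, the bad mass equals $2^m$ times the probability of being bad in the following model. Each block is occupied independently with probability $1/2$, and each agreement in an occupied block occurs independently with probability $3/4$. By Hoeffding's inequality, this probability is at most $e^{-m/8}+me^{-b/200}=o(1)$. By Markov's inequality, the bad mass is $o(2^m)$ with probability $1-o(1)$.

In a pair that is not bad, each $v\in S$ has
$$a_v(x)\ge\frac{(3/2)^{0.7b}(1/2)^{0.3b}}{K4^K}\ge\frac{2^{b/10}}{K4^K}\ge1.$$
So $x$ names all of $S$. ∎

**Proof of Lemma 4.** We first show that, when $v\notin C$ and $C\cup\{v\}$ is a transversal,
$$B(C\cup\{v\})\le B(C)\le nB(C\cup\{v\}).\tag{7}$$
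The first inequality follows from the inclusion of the two families.

For the second, let $r=|C|$ and $A\in\mathcal L(C)$. Remove from $A$ its vertex in the block of $v$, if it has one. Among the subsets of what remains, let $U$ maximize $\omega(U)2^{L(r+2)|U|}$, and remove $U$ as well. By maximality, the rest belongs to $\mathcal L(C\cup\{v\})$.

If $|U|=k\ge1$, maximality and lightness give $2^{-L(k+1)}\le a_u2^{Lr}\le1$ for each $u\in U$. Hence $a^U=\pi_r(U)$. Summing over the three parts of $A$ and using (5),
$$B(C)\le\Big(1+\frac n4\Big)\Big(1+\sum_{k\ge1}4^{-k}\Big)B(C\cup\{v\}),$$
which proves (7).

Let $\Omega=\max_{R\subseteq X}\tilde\omega(R)$. Fix a size, and let $R'$ maximize $\tilde\omega$ among the subsets of $X$ of that size. If $R$ has the same size and $d=|R\setminus R'|$, then
$$\omega(R)\omega(R')=\rho^{d^2}\omega(R\cup R')\omega(R\cap R').$$
By (7), $B(R)\le n^dB(R\cup R')$ and $B(R')\le B(R\cap R')$. Thus
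$$\tilde\omega(R)^2\le\tilde\omega(R)\tilde\omega(R')\le(n\rho)^d\Omega^2.$$
There are at most $m^{2d}$ such sets $R$, and $m^2(n\rho)^{1/4}\le1/2$. Summing over $d$ and over the sizes gives
$$\sum_R\sqrt{\tilde\omega(R)/\Omega}\le2(m+1)\le n.\qquad∎$$

### C. Proof of Theorem 4

**A deletion inequality.** Fix a set $E$ of at most $m^2$ potential edges. A graph containing $E$ is $(\rho/(1-\rho))^{|E|}$ times as likely as the graph obtained by deleting $E$. Together with (3), this gives, for every function $\psi\ge0$,
$$\mathbb E\big[\mathbf 1[\mathcal E,\ E\subseteq\Gamma,\ E\text{ quiet at round }t]\ \psi(\Gamma\setminus E,h_{t-1})\big]\le3\rho^{|E|}\,\mathbb E\,\psi(\Gamma,h_{t-1}).\tag{8}$$

**The record.** Put $\theta=2^{-2\Lambda}$ and $N=2^{7\Lambda}$. The *score* of a nonempty vertex set $X$ at $y$ is
$$P_y(X\subseteq S)\Big(1-\frac1{2m}\Big)^{-|X|}.$$
It lies between $P_y(X\subseteq S)$ and twice that value, since cliques have at most $m$ vertices.

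We build a list of cliques, for the analysis only. In round $t$:

1. Append $\{v\}$ for each vertex named by a probe in $G_t$. Let $\mathrm{Old}_t$ be the union of the sets listed so far.
2. For each probe in $G_t$ in turn, append all sets of score at least $\theta$, in nonincreasing order of score.

A vertex is *recorded* once it appears in the list. Let $X(v)$ be the first entry containing $v$. A vertex not recorded before round $t$ has load below $\theta$ at all probes of earlier rounds.

Call a vertex *visible by round $t$* if some probe of rounds $1,\dots,t$ names it or gives it load at least $\theta/(4m)$. This is determined by the graph and $h_{t-1}$. The loads at one probe sum to at most $m$. So for any graph, the number of visible vertices is at most
$$2^\Lambda(n^5+4m^2/\theta)\le N.$$
Recorded vertices are visible.

**Step 1.** *With probability $1-o(1)$, whenever $u$ and $v$ are recorded and adjacent, and $X(u)$ does not come after $X(v)$, we have $u\in X(v)$.*

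Suppose that $e=\{u,v\}$ is a counterexample, with $X(v)$ appended in round $t$. Then $X(u)$ is strictly earlier, so $v\notin X(u)$. The set $\{e\}$ is quiet at round $t$, because $v$ was not recorded before that round.

We claim that, for the same history, both endpoints are visible by round $t$ in $\Gamma\setminus\{e\}$. For $v$, this is immediate if $X(v)$ was appended by naming. Otherwise, let $y$ be the probe that produced $X(v)$. The set $X(v)\cup\{u\}$ cannot have a larger score at $y$, since it would then have been listed earlier. Hence
$$P_y(v\in S,\ u\notin S)\ge\frac1{2m}P_y(X(v)\subseteq S)\ge\frac\theta{4m}.$$
These cliques survive the deletion of $e$, and $F(y)$ does not increase. So $v$ remains visible. The same argument with $X(u)\cup\{v\}$ applies to $u$.

Apply (8) with $\psi$ the indicator that both endpoints are visible, and sum over $e$ and $t$. On $\mathcal E$, a counterexample has probability at most $3\rho nN^2=o(1)$. This proves Step 1.

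Consequently, every nonempty clique of recorded vertices is contained in $X(v)$, where $v$ is a vertex of the clique whose first entry is latest. Every induced subgraph on recorded vertices thus has at most $N$ maximal cliques.

**Step 2.** *With probability $1-o(1)$, for every $t$, each set appended in round $t$ has fewer than $8\Lambda$ vertices outside $\mathrm{Old}_t$.*

Let $\mathcal E'$ be the event that $\mathcal E$ holds, $\Gamma$ is regular, and the conclusion of Step 1 holds. Define
$$\Psi_t=\sum_{y\in G_t}P_y\big(|\operatorname{core}(S)\setminus\mathrm{Old}_t|\ge8\Lambda\big).$$
On $\mathcal E'$, a violation in round $t$ implies $\Psi_t\ge\theta/2-m2^{-L/2}\ge\theta/4$, by Lemma 3(c). We bound $\mathbb E[\Psi_t\mathbf 1_{\mathcal E'}]$.

For a vertex set $U$, let $\mathrm{Old}(U)$ consist of the vertices $v\notin U$ that satisfy one of the following:

- $v$ is named by a probe of rounds $1,\dots,t$;
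- $P_{y'}(v\in S\mid S\cap U=\emptyset)\ge2\theta$ for some probe $y'$ of a round before $t$.

Let $\mathcal R(U)$ be the family of cliques inside $\mathrm{Old}(U)$ if that subgraph has at most $N$ maximal cliques, and the empty family otherwise. Both objects depend only on $h_{t-1}$ and on the edges that avoid $U$.

Work on $\mathcal E'$. Fix $y\in G_t$ and a core $C$ that contributes to $\Psi_t$. Start from $U=\emptyset$. While some vertex of $C\setminus U$ lies outside $\mathrm{Old}(U)$, move it into $U$. At the end, put $R=C\setminus U$ and $r=|R|$.

Each move increases $P_{y'}(S\cap U\ne\emptyset)$ by less than $2\theta$, at every earlier probe $y'$. This probability therefore ends at most $2m\theta\le2^{-\Lambda}$. We obtain three facts.

- The set $E=E(U,R)$ is quiet at round $t$.
- We have $R\subseteq\mathrm{Old}(U)\subseteq\mathrm{Old}_t$, because conditional load $2\theta$ implies load at least $\theta$. Hence $|U|\ge8\Lambda$ and, by Step 1, $R\in\mathcal R(U)$.
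- Each $u\in U$ is unnamed at $y$. Since $\tau(C)\ge\tau(C\setminus\{u\})$, it also has $z_u=a_u2^{Lr}\ge2^{-L|U|}$.

Let $\Omega_y(U)=\max_{R'\in\mathcal R(U)}\tilde\omega_y(R')$. Apply Lemma 3(a) to a maximizing clique, and to $R\cup\{u\in U:z_u>1\}$. Since $B$ decreases under inclusion,
$$F(y)\ge\tfrac12\Omega_y(U),\qquad F(y)\ge\tfrac12\,\omega(R)B(C)\prod_{u\in U}\max\{1,z_u\}.$$
Insert the geometric mean of these bounds into Lemma 3(b). Using $\tilde\omega(C)=\omega(R)B(C)a^U\rho^{-|E|}$ and $B(C)\le B(R)$, we get
$$P_y(\operatorname{core}(S)=C)\le4\rho^{-|E|}\sqrt{\frac{\tilde\omega_y(R)}{\Omega_y(U)}}\ \pi_{y,r}(U).\tag{9}$$
Here $\pi_{y,r}$ is the function $\pi_r$ of Appendix A, evaluated at $y$.

For each fixed disjoint pair $(R,U)$ with $R\cup U$ a transversal and $|U|\ge8\Lambda$, define
$$\psi_{R,U}=\sum_{y\in G_t}\sqrt{\frac{\tilde\omega_y(R)}{\Omega_y(U)}}\ \pi_{y,|R|}(U)$$
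if $R\in\mathcal R(U)$, and $\psi_{R,U}=0$ otherwise. This is a function of $\Gamma$ and $h_{t-1}$, and deleting $E(U,R)$ does not change it. By (8) and (9),
$$\mathbb E[\Psi_t\mathbf 1_{\mathcal E'}]\le12\,\mathbb E\sum_{R,U}\psi_{R,U}.$$

For fixed $y$ and $U$, apply Lemma 4 to each maximal clique of $\mathcal R(U)$. The square roots then sum to at most $Nn$. Next apply (5) for each of the $m+1$ values of $|R|$. This gives
$$\mathbb E[\Psi_t\mathbf 1_{\mathcal E'}]\le12\cdot2^\Lambda(m+1)Nn\sum_{k\ge8\Lambda}4^{-k}\le16\cdot2^{-6\Lambda}.$$
By Markov's inequality and a union bound over at most $n$ rounds, a violation on $\mathcal E'$ has probability at most $64\cdot2^{-3\Lambda}$. This proves Step 2.

**Step 3.** Let $k_t$ be the largest size of a clique among the vertices recorded through round $t$, with $k_0=0$. By Step 1, a clique inside $\mathrm{Old}_t$ is either a singleton or consists of vertices recorded before round $t$. Also by Step 1, a clique with a vertex first recorded in round $t$ lies in a set appended in that round. Step 2 now gives
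$$k_t\le\max\{k_{t-1},1\}+8\Lambda-1,$$
so $k_t\le8\Lambda t$. All named vertices are recorded, and the theorem follows. ∎

### D. Exact Weights

**Proof of Lemma 5.** We use induction on $J$, and call $\sum_g|c_g|u(g)$ the *cost* of a representation. If $|Y|\le1$, take $G(Y)=Y$; the cost is $|u(f)|$. This covers $J=0$.

Otherwise, let $N'=(2n)^{J-1}$ and $A'=(2n)^{(J-1)(J+1)}$ be the bounds for $J-1$. Define a bridge $g^*$ by letting $g^*_i$ be a most frequent value of $y_i$ over $y\in Y$. Write $f^{i\leftarrow s}$ for $f$ with coordinate $i$ overwritten by $s$, and put
$$D_if=\begin{cases}f^{i\leftarrow-g_i^*},&g_i^*\ne0,\\ f^{i\leftarrow1}-f^{i\leftarrow-1},&g_i^*=0.\end{cases}$$
The operator $D_i$ annihilates $\mathbf 1_y$ when $y_i=g_i^*$. On the other indicators it empties slot $i$, up to sign. So $D_if$ lies in the span of a set $Y_i$ of at most $2|Y|/3$ bridges, determined by $Y$. Also $\|D_if\|_{u,J-1}\le2\|f\|_{u,J}$. By induction, $D_if$ has a representation on $G(Y_i)$ of cost at most $2A'\|f\|_{u,J}$.

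For a point $z\in\{-1,1\}^n$ to be chosen, define commuting projections
$$\Pi_if=\begin{cases}\mathbf 1[x_i=g_i^*]\,f,&g_i^*\ne0,\\ f^{i\leftarrow z_i},&g_i^*=0.\end{cases}$$
Then $(I-\Pi_i)f=\pm\mathbf 1[x_i=t_i]D_if$, where $t_i=-g_i^*$ in the first case and $t_i=-z_i$ in the second. Moreover, $\Pi_1\cdots\Pi_nf=c^*\mathbf 1_{g^*}$ for a scalar $c^*$. Telescoping gives
$$f=c^*\mathbf 1_{g^*}+\sum_{i=1}^n\pm\,\Pi_1\cdots\Pi_{i-1}\big(\mathbf 1[x_i=t_i]D_if\big).\tag{10}$$

Substitute the representations of the $D_if$ into (10). A term indexed by $i$ and $g\in G(Y_i)$ becomes zero or a multiple of the indicator of a bridge $g'$, with the same absolute coefficient. Let $k(i,g)$ count the coordinates $j<i$ with $g_j^*=0$ and $g_j\ne0$. The term survives only if $z_j=g_j$ at all of them. In that case, smoothness gives $u(g')\le4^{k(i,g)}u(g)$.

There are at most $nN'$ pairs $(i,g)$. For uniform $z$, each survives with probability at most $2^{-k(i,g)}$. By a union bound, we can fix $z$, depending only on $Y$, so that every surviving pair has $2^{k(i,g)}\le nN'$.

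Let $G(Y)$ consist of $g^*$ and the resulting bridges $g'$. Its size is at most $1+nN'\le(2n)^J$. The sum in (10) has cost at most $2n(nN')^2A'\|f\|_{u,J}$. Applying $u$ to (10) bounds $|c^*|u(g^*)$ by $|u(f)|$ plus the same quantity. The total cost is at most
$$(1+4n^3N'^2A')\|f\|_{u,J}\le(2n)^{J(J+2)}\|f\|_{u,J}.\qquad∎$$

**Proof of Lemma 6.** The set $G_t$ is determined by $h_{t-1}$, and there are at most $n(2n)^J\le2^\Lambda$ probes. It remains to check (3), which is trivial for $t=1$.

Fix $\Gamma$, $E$, and a history $h_{t-1}$ on which $E$ is quiet at round $t$. Let $w'$ be the measure defined by $\Gamma\setminus E$. The difference $w-w'$ is a sum over the cliques containing an edge of $E$, so it is nonnegative and smooth. Quietness gives
$$(w-w')(g)\le2^{-\Lambda}w(g)\qquad\text{for all }g\in G(Y_{t-1}).$$

On the span of the queries in $Y_{t-1}$, define $\Phi f=(w(f^s))_{s\in\mathcal S_J}$, and define $\Phi'$ in the same way from $w'$. Since $w$ and $w'$ are strictly positive, both maps are injective by Lemma 5. Represent $f$ by that lemma with $u=w$, and use $(w-w')((\mathbf 1_g)^s)\le4^J(w-w')(g)$. This gives
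$$\|(\Phi-\Phi')f\|_2\le\kappa\|\Phi f\|_2,\qquad\kappa=\sqrt M\,4^J(2n)^{J(J+2)}\,2^{-\Lambda}.\tag{11}$$

Discard each query whose indicator is a linear combination of earlier ones. Its answer is determined by linearity, in the same way for either graph. Let $d\le Q+1$ queries remain. Each is determined by the preceding answers. By the chain rule, the density of this history equals the joint Gaussian density of the answers to these $d$ queries, regarded as fixed.

A change of basis does not affect the ratio of the densities under the two graphs. Choose a basis that is orthonormal for the norm $\|\Phi f\|_2$. By (4),
$$\hat w(f)/\gamma=\langle\Phi f,\ e_0/\gamma+\zeta\rangle,$$
where $e_0$ is the unit vector indexed by the empty bridge. Under $\Gamma$, the scaled answer vector therefore has law $\mathcal N(\nu,I)$ for some $\nu$, and on $\mathcal E$ it lies within distance $M$ of $\nu$.

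Under $\Gamma\setminus E$, it has law $\mathcal N(\nu',\Sigma)$. By (11), $\|\nu-\nu'\|_2\le\kappa/\gamma$, and the eigenvalues of $\Sigma$ lie in $[(1-\kappa)^2,(1+\kappa)^2]$. Within distance $M$ of $\nu$, the natural logarithm of the density ratio is at most
$$d\ln(1+\kappa)+\frac12\left[\frac{(M+\kappa/\gamma)^2}{(1-\kappa)^2}-M^2\right]=O\big(\kappa(Q+\gamma^{-2})\big).$$
Since $\kappa(Q+\gamma^{-2})\le2^{O(J^2\log n)-\Lambda}$, this is at most $\ln2$ when $C_0$ is large. Integrating over the histories gives (3). ∎

### E. The Lower Bounds

**Proof of Theorem 2.** Choose $\Lambda=O(\log n\log^2Q)$ as in Lemma 6. If $c$ is small enough, the hypothesis on $T$ gives
$$8\Lambda(T+1)<m/4.\tag{12}$$
In particular, $m\ge\Lambda$ and $T<n$.

Draw $\xi$, $\Gamma$ and $\zeta$. On $\mathcal E$, let $\mu$ be the normalization of $\hat w$, which is strictly positive. Let $\mathcal T$ be the set of points that name every vertex of some clique of size at least $m/4$. By Lemma 2 and the bounds $w/2\le\hat w\le3w/2$, we have $\mu(\mathcal T)=1-o(1)$ with probability $1-o(1)$.

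Fix the sampler's random coins. Its oracle can be simulated from the values $\hat w(y)$, by adding the empty bridge to the first round. On answers that come from no distribution, extend its behavior arbitrarily within its budget. By Lemma 6, Theorem 4 and (12), its output lies in $\mathcal T$ with probability $o(1)$.

This bound is uniform in the coins, so it also holds after averaging over them. By Markov's inequality, there is a fixed choice of $\xi,\Gamma,\zeta$ satisfying $\mathcal E$ for which $\mu(\mathcal T)=1-o(1)$, while the output lies in $\mathcal T$ with probability $o(1)$. For this target, the total variation distance is $1-o(1)$. ∎

**Proof of Theorem 3.** Take $\Lambda=\lceil\log(100n^2(Q+2)/\varepsilon)\rceil$. For small $c$, inequality (12) holds again, and it implies $\Lambda\le n^{1/3}$. Let $\mu$ be the normalization of $w$.

Attach to each $y\in\mathcal Y$ an independent Laplace variable $\zeta_y$ of scale $\varepsilon/(20n^2)$. On query $y$, round to a nearest $\bar y\in\mathcal Y$ and answer
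$$\frac{F(\bar y)e^{\zeta_{\bar y}}}{F(0)e^{\zeta_0}}.$$
With probability at least $1-2^{2n^2}e^{-5n^2}$, all the variables satisfy $|\zeta_y|\le\varepsilon/4$. Also $|\partial\ln F/\partial y_i|\le1$, so rounding changes $\ln F$ by at most $n2^{-n}\le\varepsilon/2$. The oracle is thus $\varepsilon$-accurate with probability $1-o(1)$.

Fix the sampler's coins. Use as probes the rounded queries, the point $0$ in the first round, and the output in round $T+1$. The history records $\ln F(y)+\zeta_y$ at each distinct probe.

Deleting a quiet edge set changes $\ln F(y)$ by at most $2\cdot2^{-\Lambda}$ at each earlier probe. The density of the history therefore changes by a factor of at most
$$\exp\big(40n^2(Q+1)2^{-\Lambda}/\varepsilon\big)\le2.$$
So the experiment is stable. Theorem 4 and Lemma 2 now give the conclusion, exactly as in the proof of Theorem 2. ∎
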